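# The price of robustness in change-point detection for panel data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test for a common change in location in $N$ independent time series of length $T$. Each entry may, with small probability and independently of the clean data, be replaced by an arbitrary outlier. Under the null hypothesis the error distributions are arbitrary. We determine the exact limit of the maximin power against dense local shifts at a given date, for serially independent errors of approximately common shape with finite Fisher information. Here $N,T\to\infty$ at arbitrary relative rates. The limit is governed by the distance between two convex sets of kernels, which we compute for symmetric errors under an explicit inequality. For normal errors, panel tests built on a single $\psi$-function are not maximin, and efficiency one is possible if and only if the tolerated outlier probability is $o(N^{-1/4}T^{-1/2})$.

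## 1. Introduction

A common break in a large panel is usually sought by adding up the squared CUSUM statistics of the individuals, see Bai (2010) and Horváth and Hušková (2012). Dürre and Fried (2016) first pass the observations through a bounded $\psi$-function and derive the null distribution without moment assumptions. Their simulations show almost no loss of power under normality. They ask whether, as for several multivariate sign procedures, the efficiency tends to one as $N$ grows. Behind this lies a more basic question. How much power must a panel test give up to withstand corrupted observations, and which test gives up the least?

For a single sample the answer is classical. The clipped likelihood ratio is maximin over contamination neighbourhoods (Huber, 1965; Huber and Strassen, 1973), and locally this leads to the clipped score (Rieder, 1978). These results do not extend to panels, where every individual shifts by its own unknown amount in its own unknown direction.

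The theory for high-dimensional data has mainly concerned rates. Liu, Gao and Samworth (2021) find the Gaussian minimax rate, with a sharp constant in a dense regime. Li, Chen, Wang and Yu (2023) treat heavy tails, and Jiang, Wang and Shao (2023) study spatial signs. None of these papers has contamination in the model. Rates under contamination of whole observations are given by Li and Yu (2021) and Tang, Chen, Li and Yu (2026) for change points, and by Canonne et al. (2023) for testing a high-dimensional mean. Kania et al. (2025) give rates for testing imprecise null hypotheses. We know of no exact power bound for contaminated panels.

We prove such a bound in the cellwise outlier model of Alqallaf, Van Aelst, Yohai and Zamar (2009). The alternatives are dense shifts of the critical order $N^{-1/4}T^{-1/2}$ at a given date, with serially independent errors whose standardized densities are close to some density with finite Fisher information. The results are the following.

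* The maximin power has a limit, determined by a Hilbert space distance $D$. It can be approached without knowing the error density (Theorem 2).
* For symmetric errors, and under an explicit inequality, $D$ has a closed form. The optimal statistic is a Huber-type panel statistic *minus* one with a redescending score (Theorem 3).
* For normal errors and $D>0$, panel tests with a single $\psi$-function are not maximin. The best possible efficiency depends only on the ratio of the outlier probability to the size of the shifts, and it is below one (Theorem 4). The question of Dürre and Fried therefore has a negative answer in this model.

Our tests keep their level for heterogeneous, absolutely regular errors under a condition on the mixing rate. If the date is unknown, the same power is guaranteed up to a change of the critical value.

Several ingredients are known. Symmetric priors and the reduction to an extremal problem in a Hilbert space follow Ingster and Suslina (2003). Quadratic tests chosen by convex programming appear in Juditsky and Nemirovski (2016), and the removal of diagonal terms in Chen and Qin (2010). What is new is the identification of the extremal problem for contaminated panels, the proof that its value is the exact bound, and its solution.

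Section 2 describes the model and the tests, Section 3 states the results, and Section 4 evaluates them at the normal distribution. The proofs are in the appendix.

## 2. Testing procedure

For $i=1,\dots,N$ and $t=1,\dots,T$ the clean panel and the observed panel are
$$Y_{i,t}=\eta_i+\sigma_i(\Delta\xi_iI_{t>t_0}+e_{i,t}),\qquad X_{i,t}=(1-B_{i,t})Y_{i,t}+B_{i,t}Z_{i,t}.$$
The locations $\eta_i$, the scales $\sigma_i>0$ and the numbers $\xi_i$ are unknown, and $\Delta$ is the size of the shifts we wish to detect. The error processes of different individuals are independent. The $B_{i,t}$ are independent Bernoulli variables with $P(B_{i,t}=1)\le\varepsilon$, and the arrays $e$, $B$ and $Z$ are mutually independent. The joint law of the outliers $Z_{i,t}$ is arbitrary, so they may imitate a break or hide one. We want to keep the level for $\varepsilon=\rho_0\Delta$.

Instead of one $\psi$-function we use a *kernel*
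$$Q(x,y)=\Psi(x)^\top A\,\Psi(y),$$
where $\Psi:\mathbb R\to\mathbb R^p$ is bounded and continuous and $A$ is symmetric. For a finite signed measure $\nu$ write $\nu\Psi=\int\Psi\,d\nu$ and $Q(\nu)=(\nu\Psi)^\top A(\nu\Psi)$. Put
$$\mathcal N(\rho)=\{\rho(H-H'):H,H'\text{ probability measures}\},\qquad M_0(Q)=\sup_{\nu\in\mathcal N(\rho_0)}Q(\nu).$$
The number $\Delta^2M_0(Q)$ is the largest spurious signal that outliers can create.

Choose an integer $J$ and let $n=\lfloor T/(J+1)\rfloor$, $g=\lfloor n/J\rfloor$ and $m=n-g$. We use the blocks $I_j=\{jn+1,\dots,jn+m\}$, $j=0,\dots,J$. Let $\hat\mu_i$ and $\hat\sigma_i$ be the median and the MAD of individual $i$ on $I_0$. The MAD is scaled for consistency at the normal law, and replaced by 1 if it vanishes. Set
$$V_{i,j}=\frac1m\sum_{t\in I_j}\Psi\Big(\frac{X_{i,t}-\hat\mu_i}{\hat\sigma_i}\Big),\qquad U_i(x)=\sum_{1\le j\ne l\le J}w_{jl}(x)\,V_{i,j}^\top AV_{i,l}.$$
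With $k=\lfloor Jx\rfloor$ the weights are
$$w_{jl}(x)=\begin{cases}1/\{k(k-1)\},&j,l\le k,\\ 1/\{(J-k)(J-k-1)\},&j,l>k,\\ -1/\{k(J-k)\},&\text{otherwise.}\end{cases}$$
For a small constant $\gamma>0$ define
$$W(x)=\frac{x(1-x)T}{\sqrt N}\sum_{i=1}^N\big\{U_i(x)-\Delta^2(M_0(Q)+\gamma)\big\},\qquad \hat v^2=\frac{T^2}{16N}\sum_{i=1}^NU_i(1/2)^2 .$$

Fix $\alpha,x_0\in(0,1/2)$ and $\theta\in[x_0,1-x_0]$, and let $z_\alpha=\Phi^{-1}(1-\alpha)$. The *test for the date $\theta$* rejects if $W(\theta)>z_\alpha\hat v$. The *scan test* rejects if
$$\sup_{x_0\le x\le1-x_0}W(x)>q_\alpha\hat v.$$
Here $q_\alpha$ is the upper $\alpha$-quantile of the corresponding supremum of the centred Gaussian process $\Gamma$ with
$$\operatorname{Cov}(\Gamma(x),\Gamma(y))=\frac{x(1-y)}{y(1-x)},\qquad x\le y.$$

Write $(u\otimes u)(x,y)=u(x)u(y)$. If $Q=\psi\otimes\psi$ we speak of a *$\psi$-test*. Then $U_i$ is a squared CUSUM contrast of the transformed data with the diagonal blocks removed. This is a block version of the statistic of Dürre and Fried (2016), with a pooled variance estimate and an allowance for outliers.

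## 3. Theoretical results

We first fix the asymptotic regime and the hypotheses.

**Assumption 1.**

1. $N,T\to\infty$ and $\Delta^2T\sqrt N\to\tau\in(0,\infty)$.
2. $(\beta_k)_{k\ge1}$ is a nonincreasing sequence with $\sum_kk\beta_k<\infty$. The blocks satisfy $J\to\infty$, $g\to\infty$ and $NJ\beta_g\to0$.
3. $F$ is a distribution with median 0, scaled MAD 1 and a positive, absolutely continuous density $f$. Its score $\ell=-f'/f$ lies in $L^2(F)$.
4. $\rho_0,\rho_1\ge0$ and $C>1$ are fixed, $\omega\to0$ and $\omega/\Delta\to\infty$.

**Definition 1.** The null hypothesis $H_0$ consists of all models with $\varepsilon=\rho_0\Delta$ and $\xi_1=\dots=\xi_N=0$ whose error processes are strictly stationary, with absolute regularity coefficients at most $\beta_k$.

The alternative $H_1$ consists of all models with $\varepsilon=\rho_1\Delta$, $t_0=\lfloor\theta T\rfloor$ and
$$\frac1N\sum_{i=1}^N\xi_i^2\ge1,\qquad\max_i|\xi_i|\le C,$$
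in which the errors of individual $i$ are iid with an absolutely continuous density $f_i$ satisfying $\int(|f_i-f|+|f_i'-f'|)\le\omega$.

A sequence of tests $\phi$ has *asymptotic level $\alpha$* if $\limsup\sup_{H_0}\mathbb E\phi\le\alpha$. Its *minimal power* is $\inf_{H_1}\mathbb E\phi$.

**Remark 1.**

* Suitable blocks exist if $N\beta_{\lfloor aT\rfloor}\to0$ for every $a>0$: let $J$ grow slowly enough. For independent or finitely dependent errors there is no condition linking $N$ and $T$. For $\beta_k=O(k^{-b})$ with $b>2$, the condition $N=o(T^b)$ suffices.
* Under $H_0$ the marginal distributions are unrestricted. They may differ between individuals, have atoms and lack all moments.
* The choice $\rho_1=\rho_0$ gives the analogue of Huber's testing problem. The choice $\rho_1=0$ asks how much power a test with robust level can retain on clean data.

Below, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(F)$ or $L^2(F\otimes F)$, and $\|\cdot\|_1$ to $L^1(F)$. We identify a function $u$ with the measure $u\,dF$. Subtracting constants from $\Psi$ changes neither $U_i$ nor the values $Q(\nu)$ at measures of total mass zero. We therefore let $\|Q\|$ denote the norm after centring, so that $\|Q\|^2=\operatorname{tr}(A\Sigma A\Sigma)$ with $\Sigma=\operatorname{Cov}_F(\Psi)$.

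Define
$$M_1(Q)=\inf\mathbb E\,Q(\xi\ell+\nu),\qquad\operatorname{eff}(Q)=\frac{M_1(Q)-M_0(Q)}{\|Q\|},\qquad\kappa=\frac{\theta(1-\theta)\tau}{\sqrt2}.$$
The infimum is over random pairs $(\xi,\nu)$ with finitely many values such that $|\xi|\le C$, $\mathbb E\xi^2\ge1$ and $\nu\in\mathcal N(\rho_1)$.

**Theorem 1.** *Let Assumption 1 hold, and fix $\gamma>0$ and a kernel with $\|Q\|>0$. Both tests of Section 2 have asymptotic level $\alpha$. The minimal power of the test for the date $\theta$ converges to*
$$\Phi\big(\kappa\{\operatorname{eff}(Q)-\gamma/\|Q\|\}-z_\alpha\big).$$
*The lower limit of the minimal power of the scan test is at least this expression with $q_\alpha$ in place of $z_\alpha$.*

**Remark 2.**

* By Minkowski's inequality, with $\operatorname{osc}\psi=\sup\psi-\inf\psi$,
$$\operatorname{eff}(\psi\otimes\psi)=\frac{(|\langle\psi,\ell\rangle|-\rho_1\operatorname{osc}\psi)_+^2-(\rho_0\operatorname{osc}\psi)^2}{\operatorname{Var}_F\psi}.\tag{1}$$
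* Without contamination this is the usual univariate efficacy. A fixed $\psi$ therefore gains no efficiency from a growing $N$. For normal errors and Huber's function with constant 1.345 the value remains 0.95.

We now turn to arbitrary tests. Let
$$\mathcal B(\rho)=\Big\{b\in L^2(F):\int b\,dF=0,\ \|b\|_1\le2\rho\Big\}.$$
Let $\mathcal C$ be the convex set of all differences $K_1-K_0$, where
$$K_1=\mathbb E\big[(\xi\ell+b_1)\otimes(\xi\ell+b_1)\big],\qquad K_0=\mathbb E[b_0\otimes b_0].\tag{2}$$
Here $\xi$, $b_1\in\mathcal B(\rho_1)$ and $b_0\in\mathcal B(\rho_0)$ are random with finitely many values, $|\xi|\le C$ and $\mathbb E\xi^2\ge1$. Put
$$D=\inf_{K\in\mathcal C}\|K\|.$$

**Theorem 2.** *Let Assumption 1 hold and let $\rho_0>0$.*

*(i) Every sequence of tests of asymptotic level $\alpha$ satisfies*
$$\limsup\ \inf_{H_1}\mathbb E\phi\le\Phi(\kappa D-z_\alpha).\tag{3}$$
*This remains true if the level is required only for serially independent errors. If $\rho_1=0$, it also remains true when $H_1$ is restricted to $f_i=f$.*

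*(ii) Some sequence of tests of asymptotic level $\alpha$ has minimal power converging to the right side of (3). If $D>0$, then $D=\sup_Q\operatorname{eff}(Q)$.*

*(iii) There are tests $\phi^{(r)}$, $r\in\mathbb N$, of asymptotic level $\alpha$ that do not depend on $f$ and satisfy, for every $f$ with $D>0$,*
$$\lim_{r\to\infty}\ \liminf_{N,T}\ \inf_{H_1}\mathbb E\phi^{(r)}=\Phi(\kappa D-z_\alpha).$$

*(iv) $D>0$ if and only if $\rho_0+\rho_1<\frac12\int|f'|$.*

**Remark 3.**

* The bound (3) also holds for tests that do not know the date. The scan test approaches it with $q_\alpha$ in place of $z_\alpha$, and $q_\alpha/z_\alpha\to1$ as $\alpha\to0$ by Borell's inequality.
* For unimodal $f$ the threshold in (iv) is $\max f$.

Next we solve the extremal problem. Write $[y]_c=\max(-c,\min(y,c))$. Let $f$ be symmetric, $\rho_0>0$ and $D>0$. Choose $c_1\in(0,\infty]$, with $c_1=\infty$ if $\rho_1=0$, such that
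$$a=[\ell]_{c_1}\quad\text{satisfies}\quad\|\ell-a\|_1=2\rho_1.$$
For $0<c_0<\operatorname{ess\,sup}|a|$ put
$$s=a-[\ell]_{c_0},\qquad\lambda=\frac{\langle a,s\rangle^{1/2}}{\|s\|}>1,\qquad b=\lambda s,$$
and choose $c_0$ such that $\|b\|_1=2\rho_0$. The proof shows that this is possible.

**Theorem 3.** *Let $f$ be symmetric, $\rho_0>0$ and $D>0$, and suppose that*
$$\langle\ell,a-\lambda b\rangle\ge2\rho_1c_0.\tag{4}$$
*Then $Q^*=a\otimes a-b\otimes b$ is the element of $\mathcal C$ of smallest norm, and*
$$D^2=\|a\|^4-(2\lambda^2-1)\langle a,s\rangle^2 .$$
*If $a$ is bounded and continuous, then $Q^*$ is a kernel with $\operatorname{eff}(Q^*)=D$ and $M_0(Q^*)=(2\rho_0\lambda c_0)^2/(\lambda^2-1)$.*

*Condition (4) always holds if $\rho_1=0$. For normal errors it also holds if $\rho_0\le\rho_1\le0.045$.*

**Remark 4.**

* The solution does not depend on $C$ or $\theta$.
* With $\chi=a/\lambda-b$ one has
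$$(1-\lambda^{-2})\,Q^*=[\ell]_{c_0}\otimes[\ell]_{c_0}-\chi\otimes\chi.\tag{5}$$
As a function of $\ell$, the score $\chi$ rises up to $c_0$ and then falls up to $c_1$. It is orthogonal to $b$, the direction of the least favourable outliers under $H_0$. The second term thus acts as a control variate which those outliers do not move.
* Monotone $\psi$-functions are usually preferred in change-point analysis. By (5) a redescending one belongs in the optimal local test, with a negative sign.

For uncontaminated normal errors with known scales, the chi-squared test based on the $N$ differences of means has limiting minimal power $\Phi(\kappa-z_\alpha)$. Since $\kappa$ is proportional to $T$, the number $D$ is the best Pitman efficiency that a robust test can have relative to this test.

**Theorem 4.** *Let $F$ be standard normal, with density $\varphi$, and let $\rho_0>0$ and $\rho_0+\rho_1<(2\pi)^{-1/2}$.*

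*(i) We have $\sup_\psi\operatorname{eff}(\psi\otimes\psi)<D$, where the supremum is over all bounded, continuous, nonconstant $\psi$. It is attained by a Huber function.*

*(ii) Let $\rho_1=0$, and put $u=2\{1-\Phi(c_0)\}$ and $w=2\varphi(c_0)-c_0u$. Then*
$$\lambda^2=\frac{u}{u-c_0w},\qquad\rho_0=\frac{\lambda w}{2},\qquad D=\sqrt{1-(2\lambda^2-1)u^2}<1.$$

*(iii) Let Assumption 1 hold with $\rho_1=0$, and replace $\rho_0\Delta$ in $H_0$ by an arbitrary sequence $\varepsilon$. A test of asymptotic level $\alpha$ whose minimal power has lower limit at least $\Phi(\kappa-z_\alpha)$ exists if and only if $\varepsilon=o(N^{-1/4}T^{-1/2})$.*

## 4. Numerical values

Table 1 evaluates Theorem 4(ii) and the maximum of (1). The entries come from these formulas and not from simulation.

| $\rho_0=\varepsilon/\Delta$ | 0.017 | 0.050 | 0.121 | 0.240 | 0.316 |
|---|---|---|---|---|---|
| $c_0$ | 2 | 1.5 | 1 | 0.5 | 0.25 |
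| best test, $D$ | 0.993 | 0.956 | 0.823 | 0.510 | 0.276 |
| best $\psi$-test | 0.991 | 0.946 | 0.802 | 0.486 | 0.260 |

*Table 1: Efficiency on clean normal data of tests that keep their level for outlier probability $\varepsilon$.*

At these values a Huber function with the right constant and the right allowance for outliers is within a few percent of the bound. Most of its loss is thus unavoidable. The efficiency reaches zero at $\varepsilon/\Delta=0.399$. As the detectable shifts shrink like $N^{-1/4}$, a given outlier probability costs more in a larger panel.

## 5. Summary

We have determined the exact price of protecting a panel change-point test against cellwise outliers. Because the directions of the shifts are unknown, the problem is one of separating convex sets of kernels. For normal errors its solution is not the square of a single score, and the price does not vanish as the panel grows.

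The results have limitations. Optimality is proved for a given date, dense shifts and serially independent errors of approximately common shape. For dependent or more heterogeneous errors we prove only that the level is kept. When (4) fails, Theorem 2 still gives the bound and tests attaining it, but we have no closed form. Outliers chosen after inspecting the clean data and errors that are dependent across individuals are not covered.

## Appendix A. Proofs

We start with a duality result. Let $D(y)$ be defined like $D$, but with the constraint $\mathbb E\xi^2\ge y$. Mixing the random elements in (2) shows that $D(\cdot)$ is convex on $[0,C^2]$. It is finite, and hence continuous at $y=1$.

**Proposition 1.** *Every kernel with $\|Q\|>0$ satisfies $\operatorname{eff}(Q)\le D$. There is a countable family of kernels, independent of $f$ and with smooth $\Psi$ having compactly supported derivative, over which the supremum of $\operatorname{eff}$ equals $D$ whenever $D>0$.*

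*Proof.* Since $f>0$, every probability measure is a weak limit of probability measures with bounded densities with respect to $F$. As $\Psi$ is bounded and continuous, we may replace $\mathcal N$ by $\mathcal B$ in the definitions of $M_0$ and $M_1$. Thus
$$M_1(Q)-M_0(Q)=\inf_{K\in\mathcal C}\langle Q,K\rangle,\tag{6}$$
and the first claim follows from the Cauchy–Schwarz inequality.

For each $r\in\mathbb N$ fix a finite partition of unity $\pi_1,\dots,\pi_p$ on $\mathbb R$. Its members are smooth, nonnegative and nonzero, with compactly supported derivatives. Those whose support meets $[-r,r]$ have support of diameter at most $1/r$. Define
$$Su=\sum_j\pi_j\frac{\langle u,\pi_j\rangle}{\langle1,\pi_j\rangle}.$$
The operator $S$ is self-adjoint, preserves means, and is a contraction in $L^1(F)$ and $L^2(F)$. As $r\to\infty$ we have $Su\to u$ in $L^2(F)$, first for bounded continuous $u$ and then for all $u$.

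Let $K^\circ$ be the element of smallest norm in the closure of the finite-dimensional convex set $(S\otimes S)\mathcal C$, and put $D_r=\|K^\circ\|$. The kernel $Q=(S\otimes S)K^\circ$ has $\|Q\|\le D_r$, and
$$\langle Q,K\rangle=\langle K^\circ,(S\otimes S)K\rangle\ge D_r^2\qquad\text{for }K\in\mathcal C.$$
If $D_r>0$, then (6) gives $\operatorname{eff}(Q)\ge D_r$.

It remains to show $\liminf D_r\ge D$. If $\rho_1=0$, each $(S\otimes S)K$ is within $C^2\|S\ell\otimes S\ell-\ell\otimes\ell\|\to0$ of $\mathcal C$. If $\rho_1>0$, put $y=2\rho_1/(2\rho_1+C\|S\ell-\ell\|_1)$. Then
$$yS(\xi\ell+b_1)=y\xi\ell+y\{Sb_1+\xi(S\ell-\ell)\}.$$
The last term lies in $\mathcal B(\rho_1)$, and $ySb_0\in\mathcal B(\rho_0)$. Hence $D_r\ge y^2D_r\ge D(y^2)\to D$.

Finally, $\operatorname{eff}$ is continuous in $A$, so we may take $\Psi=(\pi_1,\dots,\pi_p)$ and rational $A$. We discard the kernels of norm zero, which are the same for all positive $f$. ∎

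### Proof of Theorem 1

All $O$- and $o$-terms are uniform in $i$, in the model and in $x\in[x_0,1-x_0]$.

*Step 1: reduction to independent blocks.* Condition on $Z$. The individuals are then independent. Each observed series has absolute regularity coefficients at most $\beta_k$, because the $B_{i,t}$ are independent of each other and of the errors. By the definition of these coefficients and induction, the joint law of all blocks is within $NJ\beta_g\to0$ of the product of their laws in total variation.

We may therefore assume that the blocks are independent, and we condition on the data in $I_0$. Then $\Psi_i=\Psi((\cdot-\hat\mu_i)/\hat\sigma_i)$ is a fixed bounded function.

Write $V_{i,j}=\mu_{i,j}+V^\circ_{i,j}$ with $\mathbb EV^\circ_{i,j}=0$. The law of $X_{i,t}$ is $(1-\varepsilon)\mathcal L(Y_{i,t})+\varepsilon H_{i,t}$ for some probability measure $H_{i,t}$. Under $H_1$ the shift changes $\mathcal L(Y_{i,t})$ by $O(\Delta)$ in total variation, since $\int|f_i'|$ is bounded. Under both hypotheses, therefore,
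$$\mu_{i,j}-\mu_{i,1}=O(\Delta).$$

Let $\Sigma_i/m$ be the covariance matrix of a block mean of $\Psi_i(\eta_i+\sigma_ie_{i,t})$. Outliers and shifts change a variance by $O(\Delta)$ and a covariance at lag $h\ge1$ by $O(\min(\Delta,\beta_h))$. Hence
$$m\operatorname{Cov}(V_{i,j})=\Sigma_i+o(1),\qquad\Sigma_i=O(1).$$
Also $\mathbb E|V_{i,j}^\circ|^4=O(m^{-2})$. Indeed, splitting each product of four centred terms at its largest time gap bounds the fourth moment of a block sum by $O(m^2+m\sum_{h\le m}h^2\beta_h)=O(m^2)$.

*Step 2: the mean.* Let $u_j(x)=-1/k$ for $j\le k$ and $u_j(x)=1/(J-k)$ for $j>k$. Put $d_i(x)=\sum_ju_j(x)\mu_{i,j}$. Since $\sum_{l\ne j}w_{jl}=0$, we may subtract $\mu_{i,1}$ from all $V_{i,j}$. Since $w_{jl}=u_ju_l+O(J^{-3})$, we obtain
$$\mathbb EU_i(x)=d_i(x)^\top Ad_i(x)+O(\Delta^2/J).\tag{7}$$

*Step 3: the fluctuations.* Write $U_i-\mathbb EU_i=L_i+R_i$, where
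$$L_i=2\sum_{j\ne l}w_{jl}(\mu_{i,j}-\mu_{i,1})^\top AV^\circ_{i,l},\qquad R_i=\sum_{j\ne l}w_{jl}V_{i,j}^{\circ\top}AV_{i,l}^\circ .$$
Let $|w|^2=\sum w_{jl}^2$. Burkholder's and Minkowski's inequalities, applied once for $L_i$ and twice for $R_i$, give for any symmetric weights
$$\mathbb EL_i^4=O\big((\Delta^2J|w|^2/m)^2\big),\qquad\mathbb ER_i^4=O(|w|^4/m^4).$$
We have $|w(x)|^2=O(J^{-2})$, $T\sim Jm$ and $T\Delta^2=O(N^{-1/2})$. So $TU_i(x)$ has bounded fourth moments, and $\operatorname{Var}(TL_i(x))\to0$.

For $x,y\in J^{-1}\mathbb Z$ we have $|w(x)-w(y)|^2=O(|x-y|J^{-2})$. By independence of the individuals, the increments of $TN^{-1/2}\sum_i(L_i+R_i)$ between such points have fourth moments $O(|x-y|^2)$. This gives tightness with continuous limits (Billingsley, 1968, Theorem 12.3, applied to the polygonal interpolation).

For $x\le y$ we have $J\sum_ju_j(x)u_j(y)\to1/\{y(1-x)\}$, so that
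$$\operatorname{Cov}(TR_i(x),TR_i(y))=\frac{2\operatorname{tr}(A\Sigma_iA\Sigma_i)}{y^2(1-x)^2}+o(1).$$
Take any sequence of models and of conditioning values. Pass to a subsequence along which $2N^{-1}\sum_i\operatorname{tr}(A\Sigma_iA\Sigma_i)\to v^2$. Lyapunov's theorem and Chebyshev's inequality give
$$W-\mathbb EW\Rightarrow v\Gamma,\qquad\hat v\to v\ \text{ in probability}.\tag{8}$$

*Step 4: the level.* Under $H_0$ we have $d_i(x)=\Delta\,\nu\Psi$ for some $\nu\in\mathcal N(\rho_0)$. By (7),
$$\mathbb EW(x)\le-x(1-x)\tau\gamma+o(1).$$
If $v>0$, then (8) bounds the upper limit of both rejection probabilities by $\alpha$. If $v=0$, then $\sup W<0$ with probability tending to one. The sequence was arbitrary, so the bound is uniform.

*Step 5: the power.* Under $H_1$ the empirical distribution function of $(X_{i,t}-\eta_i)/\sigma_i$, $t\in I_0$, converges to $F$ in probability, uniformly in $i$. As $F$ is continuous and strictly increasing, median and MAD are uniformly consistent. Hence there is $\zeta\to0$ such that, with probability tending to one, all but $\zeta N$ individuals satisfy
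$$|\hat\mu_i-\eta_i|+|\hat\sigma_i-\sigma_i|\le\zeta\sigma_i.$$

Translation of $f$ is differentiable in $L^1$, and affine changes of variable act continuously on $f$ and $f'$ in $L^1$. Moreover $t_0$ lies within $O(1)$ blocks of the split $\lfloor J\theta\rfloor$. For these individuals it follows that
$$\Sigma_i=\Sigma+o(1),\qquad d_i(\theta)=\Delta(\xi_i\ell+\nu_i)\Psi+o(\Delta),\qquad\nu_i\in\mathcal N(\rho_1).$$
For the remaining $o(N)$ individuals, $\Sigma_i$ and $d_i(\theta)/\Delta$ are bounded, and we put $\nu_i=0$. The empirical law of the $(\xi_i,\nu_i)$ is admissible in the definition of $M_1$. Therefore $v=\sqrt2\|Q\|$ and
$$\mathbb EW(\theta)\ge\theta(1-\theta)\tau\{M_1(Q)-M_0(Q)-\gamma\}+o(1).\tag{9}$$
With (8) this gives both lower bounds on the power.

For the converse, take a pair $(\xi,\nu)$ that nearly attains $M_1(Q)$. Assign its values to the individuals in the corresponding proportions, giving $o(N)$ of them $\xi_i=C$ to ensure $N^{-1}\sum\xi_i^2\ge1$. Take $f_i=f$, $\eta_i=0$, $\sigma_i=1$ and $P(B_{i,t}=1)=\rho_1\Delta$. For $\nu=\rho_1(H-H')$, draw the outliers independently from $H'$ up to time $t_0$ and from $H$ afterwards. The argument above applies without conditioning on $Z$. Since $\Psi$ is continuous, (9) is then arbitrarily close to an equality. ∎

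### Proof of Theorem 2

*Step 1: two priors.* Fix $\zeta>0$. By continuity of $D(\cdot)$ we can choose $(\xi,b_1)$ and $b_0$ in (2) with $\mathbb E\xi^2>1$ and $\|K_1-K_0\|<D+\zeta$. By approximation and a slight rescaling, we may assume that $b_0$ and $b_1$ are Lipschitz with compact support and that $\|b_0\|_1<2\rho_0$.

Multiply $(\xi,b_1)$ and $b_0$ by independent random signs. This leaves $K_0$ and $K_1$ unchanged, and the random functions $a_1=\xi\ell+b_1$ and $a_0=b_0$ now have prior mean zero. In Steps 1 and 2, $\mathbb E$ refers to the prior only.

Let $h_t=-(1-\theta)$ for $t\le t_0$ and $h_t=\theta$ for $t>t_0$. Define
$$p_{1,t}(x)=\{(1+\Delta h_tb_1)f\}(x-\Delta h_t\xi),\qquad\bar p_t=\mathbb Ep_{1,t},\qquad p_{0,t}=\bar p_t+\Delta h_tb_0f.$$
For small $\Delta$ these are positive densities, because $\bar p_t\to f$ locally uniformly. Under $P_k$, $k=0,1$, each individual draws its parameters independently from the prior and then has independent observations with densities $p_{k,t}$.

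The function $\sqrt f$ has derivative $-\ell\sqrt f/2\in L^2(dx)$. Hence
$$\sqrt{p_{1,t}}=\sqrt f+\tfrac12\Delta h_ta_1\sqrt f+o(\Delta)\qquad\text{in }L^2(dx).\tag{10}$$
In particular $\int|\bar p_t-f|=o(\Delta)$.

Two laws at total variation distance $\varepsilon'<1$ are both $\varepsilon'$-contaminations of their normalized minimum. The distance between $p_{0,1}$ and $p_{0,T}$ is $\Delta\|b_0\|_1/2+o(\Delta)\le\rho_0\Delta$. So $P_0$ is a mixture of models in $H_0$ with serially independent errors.

Likewise the two densities $(1+\Delta h_tb_1)f$ are at distance at most $\rho_1\Delta$. Their normalized minimum $f_i$ satisfies $\int(|f_i-f|+|f_i'-f'|)=O(\Delta)\le\omega$, and it equals $f$ if $\rho_1=0$. Also $N^{-1}\sum\xi_i^2\ge1$ with prior probability tending to one. Up to an error $o(1)$, $P_1$ is therefore a mixture of models in $H_1$, with $\eta_i=-(1-\theta)\Delta\xi_i$ and $\sigma_i=1$.

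*Step 2: the likelihood of one individual.* Let $R$ be the law with density $\prod_t\bar p_t(x_t)$, and put $g_{k,t}=p_{k,t}/\bar p_t-1$. By construction $\mathbb Eg_{k,t}=0$ identically. This exact cancellation is the reason why no relation between $N$ and $T$ is needed. We claim that
$$\frac{g_{k,t}\sqrt{\bar p_t}}{\Delta h_t}\to a_k\sqrt f\qquad\text{in }L^2(dx).\tag{11}$$
For $k=0$ this follows from the compact support of $b_0$. For $k=1$ let a tilde denote an independent draw from the prior. Then
$$g_{1,t}\sqrt{\bar p_t}=\tilde{\mathbb E}\bigg[\big(\sqrt{p_{1,t}}-\sqrt{\tilde p_{1,t}}\big)\,\frac{\sqrt{p_{1,t}}+\sqrt{\tilde p_{1,t}}}{\sqrt{\bar p_t}}\bigg].$$
The fraction is bounded, as the prior has finite support, and it tends to 2 pointwise. So (11) follows from (10) and $\mathbb Ea_1=0$.

The likelihood ratio of one individual with respect to $R$ is
$$\Lambda_k=\mathbb E\prod_t\{1+g_{k,t}(x_t)\}=1+S_k+S_k',\qquad S_k=\sum_{s<t}\mathbb E[g_{k,s}(x_s)g_{k,t}(x_t)].$$
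Here $S_k'$ collects the products of at least three factors. Products over different sets of times are orthogonal under $R$. Hence, for some constant $c$,
$$\int S_k'^2\,dR\le\sum_{j\ge3}\frac{(cT\Delta^2)^j}{j!}=O(N^{-3/2}).$$
By (11) and $T^{-1}\sum_th_t^2\to\theta(1-\theta)$,
$$N\int S_kS_l\,dR=N\Delta^4\sum_{s<t}h_s^2h_t^2\{\langle K_k,K_l\rangle+o(1)\}\to\kappa^2\langle K_k,K_l\rangle.\tag{12}$$

Next we show that $NS_k^2$ is uniformly integrable. Choose bounded functions $a_k^*$ with $\|a_k^*-a_k\|\le\zeta'$, and replace $g_{k,t}$ in $S_k$ by $g^*_t=\Delta h_t(a_k^*-\int a_k^*\bar p_t)$. By (11) and orthogonality, this changes $\sqrt NS_k$ by $O(\zeta')+o(1)$ in $L^2(R)$. The new version has bounded fourth moment, because
$$2\sum_{s<t}g_s^*g_t^*=\Big(\sum_tg_t^*\Big)^2-\sum_tg_t^{*2}$$
and the $g_t^*$ are independent, centred and $O(\Delta)$. As $\zeta'$ is arbitrary, $NS_k^2$ is uniformly integrable, and so is $N(\Lambda_k-1)^2$.

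*Step 3: proof of (i).* Work under $R^N$, and let $\Lambda_{k,i}$ be the likelihood ratio of individual $i$. By Lindeberg's theorem the sums $\sum_i(\Lambda_{k,i}-1)$, $k=0,1$, are jointly asymptotically normal with the covariances (12). Uniform integrability also gives $\max_i|\Lambda_{k,i}-1|\to0$ and $\sum_i(\Lambda_{k,i}-1)^2\to\kappa^2\|K_k\|^2$ in probability. Thus
$$\log\frac{dP_k}{dR^N}=\sum_i(\Lambda_{k,i}-1)-\frac{\kappa^2}2\|K_k\|^2+o_P(1).$$
Put $\varsigma=\kappa\|K_1-K_0\|$. By Le Cam's third lemma (van der Vaart, 1998, Example 6.7), $\log(dP_1/dP_0)$ is asymptotically $N(-\varsigma^2/2,\varsigma^2)$ under $P_0$ and $N(\varsigma^2/2,\varsigma^2)$ under $P_1$. The Neyman–Pearson lemma bounds the limiting power under $P_1$ by $\Phi(\varsigma-z_\alpha)$. Letting $\zeta\to0$ proves (i).

*Step 4: proof of (ii) and (iii).* If $D=0$, the constant test $\phi=\alpha$ attains (3). If $D>0$, then (ii) follows from Proposition 1, Theorem 1 and a diagonal choice of $Q$ and $\gamma$.

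For (iii) enumerate the family of Proposition 1 as $Q_1,Q_2,\dots$. Let $\hat F$ be the empirical law of all $(X_{i,t}-\hat\mu_i)/\hat\sigma_i$ with $t\in I_0$. The quantity
$$\frac{M_1(Q_j)-M_0(Q_j)-1/r}{\|Q_j\|}\tag{13}$$
depends on $F$ only through $\int\Psi\ell\,dF=\int\Psi'\,dF$ and $\operatorname{Cov}_F(\Psi)$, and it does so continuously. Estimate it by inserting $\hat F$, with value $-\infty$ if the denominator vanishes. Let $\phi^{(r)}$ be the test for the date $\theta$ with $\gamma=1/r$ and the kernel that maximizes this estimate over $j\le r$.

This kernel is a function of the data in $I_0$ and takes finitely many values. The conditional proof of Theorem 1 therefore applies and gives the level. Under $H_1$ we have $\hat F\to F$ weakly in probability, by Step 5 of that proof. So the lower limit of the minimal power is at least $\Phi(\kappa e_r-z_\alpha)$, where $e_r$ is the maximum of (13) over $j\le r$. By Proposition 1, $e_r\to D$. Together with (i) this proves (iii).

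*Step 5: proof of (iv).* Note that $\|\ell\|_1=\int|f'|$. If $2(\rho_0+\rho_1)\ge\|\ell\|_1$, the choice $\xi=1$, $b_0=\rho_0\ell/(\rho_0+\rho_1)$ and $b_1=b_0-\ell$ gives $D=0$. Otherwise, pair $K_1-K_0$ with $\operatorname{sign}\ell\otimes\operatorname{sign}\ell$. Minkowski's inequality gives
$$D\ge(\|\ell\|_1-2\rho_1)^2-4\rho_0^2>0.\qquad∎$$

### Proof of Theorem 3

*Step 1: the construction.* We have $\langle a,s\rangle=\|s\|^2+c_0\|s\|_1$, so $\lambda>1$. The function $c_0\mapsto\lambda\|s\|_1$ is continuous. As $c_0\to0$ it tends to $\|a\|_1=\|\ell\|_1-2\rho_1>2\rho_0$. Its square is at most $\langle a,s\rangle$, which tends to zero at the other end of the range. Hence $c_0$ exists.

Since $\ell$ is odd, $a-\ell\in\mathcal B(\rho_1)$ and $b\in\mathcal B(\rho_0)$. Thus $Q^*\in\mathcal C$. Moreover
$$\|b\|^2=\langle a,s\rangle,\qquad\langle a,b\rangle=\lambda\|b\|^2,\qquad\lambda\langle a,b\rangle=\frac{\langle a,s\rangle^2}{\|s\|^2}\le\|a\|^2.\tag{14}$$
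These relations give the stated formula for $\|Q^*\|^2$, the identity $\langle\chi,b\rangle=0$, and (4) when $\rho_1=0$.

For $u\in L^2(F)$ write $Q^*(u)=\langle a,u\rangle^2-\langle b,u\rangle^2$. We shall show that
$$\mathbb EQ^*(b_0)\le Q^*(b),\qquad\mathbb EQ^*(\xi\ell+b_1)\ge Q^*(a)\tag{15}$$
for all choices in (2). Then $\langle Q^*,K\rangle\ge Q^*(a)-Q^*(b)=\|Q^*\|^2$ for all $K\in\mathcal C$. This gives $D=\|Q^*\|$ and, by (6), the claim on $\operatorname{eff}(Q^*)$.

*Step 2: the null hypothesis.* Identity (5) follows by expansion from $[\ell]_{c_0}=a-b/\lambda$. For $b_0\in\mathcal B(\rho_0)$ it yields
$$(1-\lambda^{-2})Q^*(b_0)\le\langle[\ell]_{c_0},b_0\rangle^2\le(2\rho_0c_0)^2.$$
Both inequalities are equalities for $b_0=b$. This proves the first part of (15) and the formula for $M_0$.

*Step 3: the alternative.* If $\rho_1=0$, then $a=\ell$ and $Q^*(\xi\ell)=\xi^2Q^*(a)$, with $Q^*(a)\ge0$ by (14). So let $r=2\rho_1>0$ and $d=c_1-c_0$.

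On $\mathbb R^2$ use the bilinear form $(v|w)=v^{(1)}w^{(1)}-v^{(2)}w^{(2)}$. Put $y(u)=(\langle a,u\rangle,\langle b,u\rangle)$, so that $Q^*(u)=(y(u)|y(u))$. Define
$$P=y(a),\qquad L=y(\ell),\qquad v_0=(c_0,0),\qquad v_1=(c_1,\lambda d).$$
Every point $(a(x),b(x))$ lies in the parallelogram $\Pi$ with vertices $\pm v_0,\pm v_1$. So for each $b_1\in\mathcal B(\rho_1)$ we have $y(b_1)=-rv$ with some $v\in\Pi$. In particular $L=P+rv_1$.

Condition (4) says $L^{(1)}-\lambda L^{(2)}\ge rc_0$, and (14) gives $P^{(1)}\ge\lambda P^{(2)}$. All four coordinates are positive. Hence $(P|L)\ge0$ and
$$h:=(L|v_1)=c_0L^{(1)}+d(L^{(1)}-\lambda L^{(2)})>0.$$

Consider the quadratic form
$$G(v)=(L|v)^2-rh\,(v|v).$$
We have $(L|L)=(P|L)+rh\ge rh$. The reversed Cauchy–Schwarz inequality holds in the form $(L|v)^2-(L|L)(v|v)=\det(L,v)^2\ge0$. Thus $G(v)\ge0$ when $(v|v)\ge0$, and this is obvious when $(v|v)<0$. So $G$ is convex, and its maximum over $\Pi$ is attained at a vertex.

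From $\|s\|^2\le d\|s\|_1$ we get $\lambda^2d\ge c_1$. Therefore
$$(v_1|v_1)-(v_0|v_0)=d(c_0+c_1-\lambda^2d)\le dc_0.$$
On the other hand, by (4),
$$(L|v_1)^2-(L|v_0)^2=d(L^{(1)}-\lambda L^{(2)})(h+c_0L^{(1)})\ge rh\,dc_0.$$
Hence $G(v_1)\ge G(v_0)$, and $v_1$ maximizes $G$ over $\Pi$.

Expanding both sides verifies, for every real $\xi$, the identity
$$(\xi L-rv\,|\,\xi L-rv)-(P|P)-(\xi^2-1)(P|L)=\frac rh\Big\{\big(h\xi-(L|v)\big)^2+G(v_1)-G(v)\Big\}.$$
The right side is nonnegative for $v\in\Pi$. Thus
$$Q^*(\xi\ell+b_1)\ge Q^*(a)+(\xi^2-1)(P|L).$$
Taking expectations proves the second part of (15).

*Step 4: condition (4) for normal errors.* Here $\ell(x)=x$. Let $0<\rho_0\le\rho_1\le0.045$ and write $\bar\Phi=1-\Phi$. Then $r=2\bar\Phi(c_1)\mu$, where the mean excess $\mu=\varphi(c_1)/\bar\Phi(c_1)-c_1$ decreases in $c_1$. At $c_1=1.3$ one has $r>0.091$ and $\mu<0.48$. So $r\le0.09$ implies $c_1\ge1.3$ and $\mu\le0.48$.

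From $\|s\|_1\ge2\bar\Phi(c_1)d$ and $\lambda^2\ge c_1/d$ we obtain
$$r^2\ge\lambda^2\|s\|_1^2\ge4\bar\Phi(c_1)^2c_1d,$$
and hence $d\le\mu^2/c_1<0.18$. Furthermore
$$\langle\ell,s\rangle=\langle a,s\rangle+rd\le(c_1+\mu)\|s\|_1,\qquad\lambda^2\|s\|_1\le\frac{c_1\|s\|_1^2}{\|s\|^2}\le2c_1\bar\Phi(c_0).$$
It follows that
$$\lambda\langle\ell,b\rangle+rc_0\le2c_1(c_1+0.48)\bar\Phi(c_1-0.18)+0.96\,c_1\bar\Phi(c_1).$$
Both terms decrease for $c_1\ge1.3$. Indeed, the normal hazard rate exceeds 1.6 on $[1.12,\infty)$, whereas $1/1.3+1/1.78<1.4$. At $c_1=1.3$ their sum is below $0.61+0.13$. Since $\langle\ell,a\rangle=1-2\bar\Phi(c_1)>0.80$, condition (4) holds. ∎

### Proof of Theorem 4

*Step 1: the best $\psi$-function.* Put $\psi_c(x)=[x]_c$, $u_c=\langle\psi_c,\ell\rangle=2\Phi(c)-1$ and $m_0=\sqrt{2/\pi}$. We use the argument of Hampel (1974).

Suppose that (1) is positive for some $\psi$. Passing to the odd part of $\psi$ preserves $\langle\psi,\ell\rangle$ and increases neither the variance nor the oscillation. The ratio $u_c/c$ runs through $(0,m_0)$, so we can rescale the odd function to achieve $\sup|\psi|=c$ and $\langle\psi,\ell\rangle=u_c$ for some $c>0$. Then $|\ell-\psi|\ge|\ell-\psi_c|$ pointwise, whence $\|\psi\|\ge\|\psi_c\|$. It therefore suffices to maximize
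$$e(c)=\frac{(u_c-2\rho_1c)_+^2-4\rho_0^2c^2}{\|\psi_c\|^2}.$$

As $c\to0$ we have $u_c/c=m_0+O(c^2)$ and $\|\psi_c\|^2/c^2=1-2m_0c/3+O(c^2)$. Thus $e(c)>e(0+)>0$ for small $c$, while $e(c)<0$ for large $c$. The maximum $e^*$ is attained at some $c\in(0,\infty)$. Fix this $c$ and put $\psi=\psi_c$ and $h=u_c-2\rho_1c>0$.

Let $\chi_0$ be continuous, odd and supported in $[-c/2,c/2]$, with $\langle\chi_0,\ell\rangle=\langle\chi_0,\psi\rangle=1$. For small $|t|$ the function $\psi+t\chi_0$ has the same oscillation as $\psi$. Along this family (1) is maximal at $t=0$, and differentiation gives $e^*=h$. Consequently
$$\|\psi\|^2=\frac{h^2-4\rho_0^2c^2}{h}<e^*.\tag{16}$$

*Step 2: an improvement.* For $t\downarrow0$ let $Q_t=\psi\otimes\psi-t\,\chi_0\otimes\chi_0$. Then
$$M_0(Q_t)\le4\rho_0^2c^2,\qquad\|Q_t\|=\|\psi\|^2-t/\|\psi\|^2+o(t).$$
Let $(\xi,\nu)$ attain $M_1(Q_t)$ up to $t^2$. Then
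$$h^2\le\mathbb E(\xi u_c+\nu\psi)^2\le h^2+O(t).$$
Since $\mathbb E\xi^2\ge1$ and $|\nu\psi|\le2\rho_1c$, Minkowski's inequality forces $\mathbb E\xi^2\to1$ and $\mathbb E(\nu\psi)^2\to(2\rho_1c)^2$. But
$$|\nu\psi|\le2\rho_1c-\tfrac c2\,|\nu|([-c/2,c/2]),$$
so $\mathbb E(\nu\chi_0)^2\to0$. Hence $\mathbb E(\xi+\nu\chi_0)^2\to1$ and $M_1(Q_t)\ge h^2-t+o(t)$. Altogether,
$$\operatorname{eff}(Q_t)\ge e^*+\frac t{\|\psi\|^2}\Big(\frac{e^*}{\|\psi\|^2}-1\Big)+o(t).$$
By (16) this exceeds $e^*$ for small $t$. Proposition 1 gives $D>e^*$, which is (i).

*Step 3: proof of (ii) and (iii).* For $\rho_1=0$ we have $a(x)=x$. Integration gives $\langle a,s\rangle=u$, $\|s\|_1=w$ and $\|s\|^2=u-c_0w$. So (ii) follows from Theorem 3.

As $\rho_0\to0$ we have $c_0\to\infty$ and $\lambda^2\sim c_0^2/2$, so $D\to1$. If $\varepsilon=o(\Delta)$, apply Theorem 2(ii) with $\rho_0$ tending to zero slowly enough. This gives minimal power with lower limit at least $\Phi(\kappa-z_\alpha)$.

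Otherwise $\varepsilon\ge\rho_0\Delta$ along a subsequence, for some small $\rho_0>0$. Along this subsequence, Theorem 2(i) and part (ii) keep the minimal power strictly below $\Phi(\kappa-z_\alpha)$ in the limit. Since $\Delta$ is of order $N^{-1/4}T^{-1/2}$, this proves (iii). ∎
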